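# Deep Metric Learning: A Short Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep metric learning (DML) trains a neural network so that distances between embedded samples reflect their similarity. Huai *et al.* [2019] stated a generalization bound for DML with dropout that allows any 1-Lipschitz activation and, apart from the weight norms, grows as the square root of the depth. The standard route to such a bound peels off layers inside an exponential moment, and it requires a positively homogeneous activation. In this paper, we give a short proof for every 1-Lipschitz activation, with slightly smaller constants. Each layer is handled by sorting the outputs of a neuron and applying one Gaussian comparison. No covering numbers, chaining or U-statistic theory are needed.

## 1 Introduction

A learned metric is useful only if it performs well on pairs that were not seen during training. Two features make this hard to prove for DML: the training pairs are dependent, and the embedding is a composition of many nonlinear maps. Theorem 1 of [Huai *et al.*, 2019] addresses both, bounding the generalization error by the Frobenius norms of the weights and the dropout retention rates.

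That paper defers its proof to a full version, which we have not seen. Its depth factor $\sqrt{2L\log 2}+1$ is the one in [Golowich *et al.*, 2018], whose argument uses the identity $\sigma(cs)=c\sigma(s)$ for $c\ge0$. ReLU satisfies this identity, but the theorem also covers activations such as tanh and the sigmoid. For these, normalizing the weights of a neuron changes the shape of its activation, so a whole family of activations must be controlled at once. The existing methods we know of do this by discretization, chaining or compression, and they do not reach the stated bound (see Section 4).

In this paper, we control all 1-Lipschitz maps in one step. Let $t$ and $u$ list the values of a neuron on the sample before and after its activation. Then $t+u$ and $t-u$ are ordered in the same way. By the rearrangement inequality, the cost of choosing the activation is therefore governed by *sorted* vectors, and summation by parts bounds it by the range of a Brownian bridge. The dependence between pairs is removed by conditioning on one member of each pair.

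## 2 Preliminary

In this section, we describe the model and list the classical facts that we use.

**Model.** Let $z_i=(x_i,y_i)$, $1\le i\le n$, be i.i.d. samples, where $n\ge2$, $x_i\in\mathcal X\subseteq[0,1]^d$ and $y_i\in\{-1,1\}$. Let $\sigma:\mathbb R\to\mathbb R$ be any 1-Lipschitz function, applied coordinatewise. Matrices $U^l\in\mathbb R^{h_l\times h_{l-1}}$, with $h_0=d$, define the network
$$f^1(x;U)=U^1x,\qquad f^{l+1}(x;U)=U^{l+1}\sigma(f^l(x;U)).$$
Biases may be included as weights on a constant input. The dropout masks $M^1,\dots,M^L$ have independent entries, those of $M^l$ being Bernoulli with mean $\rho^l$. The embedding and its loss are
$$f_W(x)=E_M f^L(x;W\odot M),\qquad \ell_W(z,z')=g\big(1+yy'(\|f_W(x)-f_W(x')\|^2-\gamma)\big),$$
where $\gamma$ is the margin and $g$ is the hinge loss, which is nonnegative and 1-Lipschitz. The empirical risk and the expected risk on a fresh independent pair are
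$$\mathcal R_{\boldsymbol z}(W)=\frac1{n(n-1)}\sum_{i\ne j}\ell_W(z_i,z_j),\qquad \mathcal R(W)=E\,\ell_W(z,z').$$

Fix constants $B^1,\dots,B^L,V_1,V^L$. Let $\mathcal W$ be the set of weights that satisfy the hypotheses of [Huai *et al.*, 2019]: $\|W^l\|_F\le B^l$ for each $l$, the loss is at most $V_1$, and the input $\sigma(f^{L-1})$ of the last layer has norm at most $V^L$. Put
$$A=B^LV^L,\qquad \Omega=\sqrt d\,\prod_{l=1}^LB^l\sqrt{\rho^l}.$$
The hypothesis on $V^L$ is used only through its consequence $\|f_W(x)-f_W(x')\|\le2A$. By continuity, the suprema in our proofs may be taken over countable dense subsets, so they are measurable.

**Classical facts.** Throughout, $\xi$ and $\eta$ are independent standard Gaussian vectors of the appropriate dimensions.

- **(F1) Sudakov–Fernique inequality with equal means** [Vitale, 2000; Chatterjee, 2005]. Let $(v_\theta)$ and $(\tilde v_\theta)$ be bounded families of Euclidean vectors, and let $(c_\theta)$ be a bounded family of reals. If $\|v_\theta-v_{\theta'}\|\le\|\tilde v_\theta-\tilde v_{\theta'}\|$ for all $\theta,\theta'$, then
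$$E\sup_\theta\,(\langle\xi,v_\theta\rangle+c_\theta)\le E\sup_\theta\,(\langle\eta,\tilde v_\theta\rangle+c_\theta).$$
- **(F2) Gaussian symmetrization** [Ledoux and Talagrand, 1991]. For i.i.d. $z_i$ and a uniformly bounded class of functions $\psi$,
$$E\sup_\psi\sum_i(E\psi-\psi(z_i))\le\sqrt{2\pi}\,E\sup_\psi\sum_i\xi_i\psi(z_i).$$
- **(F3) Bounded differences** [McDiarmid, 1989]. If a function $Z$ of $n$ independent variables changes by at most $c$ when one variable is changed, then $Z\le EZ+c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.
- **(F4) Reflection principle** [Billingsley, 1999]. The maximum of a standard Brownian bridge exceeds $s\ge0$ with probability $e^{-2s^2}$. Its second moment is therefore $1/2$.

## 3 Generalization Analysis by Sorting

In this section, we prove the following bound.

**Theorem 1. (Generalization Bound for Any 1-Lipschitz Activation)** *For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $W\in\mathcal W$ satisfies*
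$$\mathcal R(W)-\mathcal R_{\boldsymbol z}(W)\le V_1\sqrt{\frac{2\log(1/\delta)}n}+\big(37.5\sqrt L+23\big)\frac{h_LA\,\Omega}{\sqrt{\lfloor n/2\rfloor}}.\tag{1}$$
*In particular, since $32\sqrt{2\log2}>37.6$, the empirical risk minimizer $W_{\boldsymbol z}\in\mathcal W$ satisfies the bound of [Huai et al., 2019]:*
$$\begin{aligned}\mathcal R(W_{\boldsymbol z})-\mathcal R_{\boldsymbol z}(W_{\boldsymbol z})\le{}&3V_1\sqrt{\frac{2\log(1/\delta)}n}+\frac6{\sqrt{\lfloor n/2\rfloor}}\\&+32h_LB^LV^L\big(\sqrt{2L\log2}+1\big)\Big(\prod_{l=1}^LB^l\sqrt{\rho^l}\Big)\sqrt{\frac d{\lfloor n/2\rfloor}}.\end{aligned}$$

We treat one layer, then the network, and then the pairwise loss.

### 3.1 One Layer

For $t\in\mathbb R^N$, let $\operatorname{osc}t=\max_it_i-\min_it_i$, and let $t^\downarrow$ be $t$ sorted in nonincreasing order. Define
$$K=\Big\{t\in\mathbb R^N:\ \sum_it_i=0,\ \operatorname{osc}t\le1\Big\}.$$
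Numbers in an interval of length one have variance at most $1/4$, so $\|t\|\le\sqrt N/2$ on $K$.

Call $u\in K$ a *contraction* of $t$ if $|u_i-u_j|\le|t_i-t_j|$ for all $i,j$. For nonempty $T\subseteq K$, let $T^+$ be the convex hull of all contractions of elements of $T$. It is a symmetric convex subset of $K$. Fix $\mu>0$ and set
$$\Phi(T)=E\sup_{t\in T}\big(\langle\xi,t\rangle+\mu\operatorname{osc}t\big).$$

**Lemma 1. (Cost of One Layer)** *If $T=-T$, then $\Phi(T^+)\le\Phi(T)+3N/(2\mu)$.*

*Proof.* The function inside the supremum is convex, so in $\Phi(T^+)$ it suffices to consider the contractions $u$ themselves. For each $u$, choose a corresponding $t\in T$ and put
$$p=(t+u)/2,\qquad q=(t-u)/2.$$
Replacing $t$ by $-t$ if necessary, we may assume $\operatorname{osc}q\le\operatorname{osc}p$. Let $\alpha=\sqrt{\operatorname{osc}q}$.

If $t_i\ge t_j$, then $p_i\ge p_j$ and $q_i\ge q_j$. Hence one permutation sorts both $p$ and $q$. Since $t=p+q$ and $u=p-q$, this gives
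$$\operatorname{osc}u\le\operatorname{osc}p=\operatorname{osc}t-\alpha^2.\tag{2}$$
Write $p^\downarrow=a$ and $q^\downarrow=\alpha^2b$, taking $b=0$ if $\alpha=0$. Then $a$ and $b$ are nonincreasing vectors in $K$. With $\mathbf 1$ the all-ones vector, define
$$w=\alpha(a-b+\mathbf 1).$$

*Step 1: Sorting.* Let primes denote the same objects for a second contraction $u'$. We claim that
$$\|u-u'\|^2\le\|t-t'\|^2+2\|w-w'\|^2.\tag{3}$$
Sorting leaves $\langle p,q\rangle$ and $\langle p',q'\rangle$ unchanged. By the rearrangement inequality, it cannot decrease $\langle p,q'\rangle$ or $\langle p',q\rangle$. Therefore
$$\|u-u'\|^2-\|t-t'\|^2=-4\langle p-p',q-q'\rangle\le-4\langle a-a',\alpha^2b-\alpha'^2b'\rangle.$$
If $\alpha=\alpha'=0$, this proves (3). Otherwise let $s=(\alpha+\alpha')/2$. Since $-4\langle v,v'\rangle\le\|v-v'\|^2$ for any vectors $v,v'$, the right side is at most
$$\Big\|s(a-a')-\frac{\alpha^2b-\alpha'^2b'}s\Big\|^2=\big\|\alpha(a-b)-\alpha'(a'-b')-(\alpha-\alpha')r\big\|^2,$$
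where
$$r=\frac{a+a'}2+\frac{\alpha b+\alpha'b'}{\alpha+\alpha'}.$$
Both summands of $r$ lie in $K$, so $\|r\|^2\le N$. The squared norm above is thus at most
$$2\|\alpha(a-b)-\alpha'(a'-b')\|^2+2N(\alpha-\alpha')^2.$$
This equals $2\|w-w'\|^2$, because $\mathbf 1$ is orthogonal to $K$.

*Step 2: Comparison.* By (3), we can apply (F1) to the vectors $u$ and $(t,\sqrt2w)$, with $c_u=\mu\operatorname{osc}u$. Using (2) afterwards, we get
$$\begin{aligned}\Phi(T^+)&\le E\sup_u\big(\langle\xi,t\rangle+\sqrt2\langle\eta,w\rangle+\mu\operatorname{osc}u\big)\\&\le\Phi(T)+E\sup_u\big(\sqrt2\langle\eta,w\rangle-\mu\alpha^2\big).\end{aligned}\tag{4}$$

*Step 3: Summation by parts.* For $0\le k\le N$, let $S_k=\eta_1+\dots+\eta_k$ and $\beta_k=S_k-\frac kNS_N$. Since $a\in K$ is nonincreasing and $\beta_0=0$,
$$\langle\eta,a\rangle=\sum_{k=1}^{N-1}(a_k-a_{k+1})\beta_k\le\max_k\beta_k.$$
Likewise $\langle\eta,b\rangle\ge\min_k\beta_k$. With $Q=\max_k\beta_k-\min_k\beta_k$, it follows that
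$$\sqrt2\langle\eta,w\rangle-\mu\alpha^2\le\sqrt2\,\alpha(Q+S_N)-\mu\alpha^2\le\frac{(Q+S_N)^2}{2\mu}.$$
The sequence $\beta_k/\sqrt N$ has the law of a Brownian bridge at the times $k/N$, and it is independent of $S_N$. By (F4) and symmetry, $EQ^2\le4E(\max_k\beta_k)^2\le2N$. Hence $E(Q+S_N)^2\le3N$, and (4) proves the lemma. □

### 3.2 The Network

**Lemma 2. (Complexity of One Output)** *Each coordinate $f_{W,k}$ of an embedding with $W\in\mathcal W$ varies by at most $\Omega$ on $\mathcal X$. Moreover, for any $x_0,x_1,\dots,x_N\in\mathcal X$,*
$$E\sup_{W\in\mathcal W}\sum_{i=1}^N\xi_i\big(f_{W,k}(x_i)-f_{W,k}(x_0)\big)\le\Omega\sqrt N\Big(\sqrt{6L}+\frac32\Big).$$

*Proof.* For a real function $\psi$, let $[\psi]$ be the vector $(\psi(x_i))_{i=1}^N$ with its mean subtracted. Define the symmetric convex sets
$$T_1=\big\{[\langle v,\cdot\rangle]:\|v\|\le1/\sqrt d\big\}\subseteq K,\qquad T_{l+1}=T_l^+.$$
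Let $U^l_k$ be row $k$ of $U^l$, and let $\kappa_l=\sqrt d\prod_{j=1}^l\|U^j\|_F$. We show by induction that
$$[f^l_k(\cdot\,;U)]\in\kappa_{l-1}\|U^l_k\|\,T_l.$$
For $l=1$, this is the definition of $T_1$. Since $\sigma$ is 1-Lipschitz, $[\psi]\in cT_l$ implies $[\sigma\circ\psi]\in cT_{l+1}$ for every $c\ge0$. The inductive step now follows from the symmetry and convexity of $T_{l+1}$ and the Cauchy–Schwarz inequality
$$\sum_j|U^{l+1}_{kj}|\,\|U^l_j\|\le\|U^{l+1}_k\|\,\|U^l\|_F.$$
Biases contribute nothing, as $[1]=0$.

In particular, $[f^L_k(\cdot\,;U)]\in\kappa_LT_L$. Take $U=W\odot M$. The masks are independent and $E\|W^l\odot M^l\|_F^2\le\rho^l(B^l)^2$, so $E_M\kappa_L\le\Omega$. Averaging over the masks gives
$$[f_{W,k}]\in\Omega\,T_L\subseteq\Omega K.\tag{5}$$
The points were arbitrary, so the first assertion follows.

Each of the $d$ features has empirical variance at most $1/4$. With $\bar x$ the mean of $x_1,\dots,x_N$, we obtain
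$$\Phi(T_1)\le d^{-1/2}E\Big\|\sum_i\xi_i(x_i-\bar x)\Big\|+\mu\le\frac{\sqrt N}2+\mu.$$
Apply Lemma 1 repeatedly, with $\mu=\sqrt{3NL/2}$:
$$E\sup_{t\in T_L}\langle\xi,t\rangle\le\Phi(T_L)\le\frac{\sqrt N}2+\mu+\frac{3NL}{2\mu}=\sqrt N\Big(\sqrt{6L}+\frac12\Big).$$
By (5), $\Omega$ times this quantity bounds the expected supremum of $\langle\xi,[f_{W,k}]\rangle$. The sample mean of $f_{W,k}$ is within $\Omega$ of $f_{W,k}(x_0)$. Centering at the latter therefore adds at most $\Omega\,E|\sum_i\xi_i|\le\Omega\sqrt N$. □

### 3.3 The Pairwise Loss

*Proof of Theorem 1.* Let $Z=\sup_{W\in\mathcal W}(\mathcal R(W)-\mathcal R_{\boldsymbol z}(W))$. Changing one sample changes $Z$ by at most $2V_1/n$. By (F3), it suffices to bound $EZ$ by the second term of (1).

*Step 1: One member of the pair is fixed.* Let $\bar\ell_W(z_0)=E_z\ell_W(z,z_0)$, and define
$$\Gamma_N=\sup_{z_0}\,E\sup_W\Big(\bar\ell_W(z_0)-\frac1N\sum_{i=1}^N\ell_W(z_i,z_0)\Big).$$
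Fix $z_0=(x_0,y_0)$ and put $F_W(x)=f_W(x)-f_W(x_0)$. Since $g$ is 1-Lipschitz and $\|F_W\|\le2A$,
$$|\ell_W(z_i,z_0)-\ell_{W'}(z_i,z_0)|\le4A\|F_W(x_i)-F_{W'}(x_i)\|.$$
Conditionally on the sample, (F1) gives
$$E\sup_W\sum_i\xi_i\ell_W(z_i,z_0)\le4A\,E\sup_W\sum_{k=1}^{h_L}\sum_i\eta_{ik}F_{W,k}(x_i).$$
We bound each of the $h_L$ coordinates by Lemma 2 and apply (F2). This yields
$$\Gamma_N\le4\sqrt{2\pi}\Big(\sqrt{6L}+\frac32\Big)\frac{h_LA\,\Omega}{\sqrt N}.\tag{6}$$

*Step 2: All pairs.* Let $z_0$ be a fresh sample. Since $\ell_W$ is symmetric,
$$\begin{aligned}\mathcal R(W)-\mathcal R_{\boldsymbol z}(W)={}&E_{z_0}\Big(\bar\ell_W(z_0)-\frac1n\sum_{i=1}^n\ell_W(z_i,z_0)\Big)\\&+\frac1n\sum_{j=1}^n\Big(\bar\ell_W(z_j)-\frac1{n-1}\sum_{i\ne j}\ell_W(z_i,z_j)\Big).\end{aligned}$$
Take the supremum over $W$ in each bracket separately, and condition on $z_0$ or $z_j$ respectively. We obtain $EZ\le\Gamma_n+\Gamma_{n-1}$.

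Let $m=\lfloor n/2\rfloor$. For $n\ge3$ we have $m/n\le1/2$ and $m/(n-1)\le2/3$. Since $4\sqrt{2\pi}\,(\sqrt{1/2}+\sqrt{2/3})<15.3$, inequality (6) gives
$$EZ\le15.3\Big(\sqrt{6L}+\frac32\Big)\frac{h_LA\,\Omega}{\sqrt m}\le\big(37.5\sqrt L+23\big)\frac{h_LA\,\Omega}{\sqrt m}.$$

For $n=2$, note that $\ell_W(z,z')$ differs from $g(1-yy'\gamma)$ by at most $\|f_W(x)-f_W(x')\|^2\le2A\cdot h_L\Omega$. The loss $g(1-yy'\gamma)$ does not depend on $W$, so its generalization gap has mean zero. Hence $EZ\le4h_LA\Omega$, which suffices. □

**Observations.** The proof has several further consequences.

- The factor $\sqrt L$ comes from balancing two costs. The term $\mu\operatorname{osc}t$ costs $\mu$ once, at the input. By (2), an activation far from $u=\pm t$ reduces the oscillation, and this lowers the cost of each layer to $3N/(2\mu)$.
- The activation enters only through the fact that it does not increase differences. It need not be homogeneous, monotone or zero at the origin, and each neuron may have its own.
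- The bound also holds when dropout is replaced by the deterministic scaling $U^l=\rho^lW^l$, since then $\kappa_L\le\Omega$ directly.

## 4 Related Work

The closest earlier work falls into three groups.

(1) **Bounds for pairwise losses.** The model and the target inequality are due to [Huai *et al.*, 2019]. The usual analysis writes a U-statistic as an average, over permutations, of sums of independent blocks [Clémençon *et al.*, 2005; Cao *et al.*, 2016]. We instead fix one member of the pair, as is done in online pairwise learning [Kar *et al.*, 2013]. Removing a Lipschitz loss by Gaussian comparison is standard [Bartlett and Mendelson, 2002], and square roots of retention rates appear in [Zhai and Wang, 2018].

(2) **Norm-based bounds for networks.** [Golowich *et al.*, 2018] obtain the factor $\sqrt L$ for homogeneous activations. They combine an exponential moment, a contraction inequality for convex functions, and concentration for the norm of a Rademacher sum. Lemma 1 replaces these steps and needs no homogeneity. Describing networks by iterated convex hulls, as in Lemma 2, follows [Barron and Klusowski, 2019; Nakhleh and Nowak, 2026]. The latter treat non-homogeneous activations by reducing to finitely many rescalings, at the price of a factor logarithmic in the sample size and the depth. [Magen and Shamir, 2023] give bounds for general Lipschitz activations that are size-independent at constant depth.

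[Shamir, 2026] uses random compression to obtain a much milder dependence on the Frobenius norms, with rate $n^{-1/4}$ up to logarithms. That proof pays for the error at each layer with the norm lost at that layer. It is the closest precedent we know for our use of the lost oscillation.

(3) **Composition with a class of Lipschitz maps.** The chain rules of [Maurer, 2014] and [Chu and Raginsky, 2023] rest on majorizing measures and, in the second case, the Bednorz–Latała theorem. They multiply the complexity by a constant, which compounds over the layers. [Bartl and Mendelson, 2026] derive a contraction principle that is uniform over 1-Lipschitz maps from Wasserstein estimates for one-dimensional marginals, under distributional assumptions. Lemma 1 holds for any sample and loses only an additive term. We know of no earlier use of the sorting inequality (3).

## 5 Conclusions

In this paper, we proved the generalization bound of [Huai *et al.*, 2019] for every 1-Lipschitz activation, uniformly over the admissible weights and with smaller constants. The main step is a one-layer estimate obtained from the rearrangement and Sudakov–Fernique inequalities. Convexity then accounts for the weights and for dropout, and conditioning accounts for the dependence between pairs.
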